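\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Principal components of exceedances\\ and of the force of centrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exceedance function of a random trajectory records how long the trajectory stays above each threshold. We ask how many principal components such functions need. We consider twice continuously differentiable trajectories with nondegenerate turning points and nonzero end slopes, under moment conditions. The $k$th covariance eigenvalue is then at most of order $k^{-4}$ for the exceedance quantile function, $k^{-3}$ for the exceedance function on a compact interval of thresholds, and $k^{-2}\log^2k$ for the log force of centrality on the quantile scale. Each order is attained exactly when the positions of certain singularities of the function have an absolutely continuous component. Additional smoothness or finite rank of the trajectories does not then improve it. If pairs of these positions are jointly absolutely continuous, we also find the limiting constants and, when these are positive, the average location of the eigenfunctions. For every stationary Gaussian process with twice continuously differentiable paths, the exceedance quantile function has either at most two nonzero eigenvalues or eigenvalues of exact order $k^{-4}$.
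\end{abstract}

\section{Introduction}

For heat, air pollution or physical activity, the total time spent above a level often matters more than when that time is spent. Such durations are described by the occupation measure of a trajectory (Geman and Horowitz, 1980). Chang and McKeague (2022) used them for wearable device data. Kundu, Zhou and M\"uller (2025) developed a general framework in which each trajectory is converted to an exceedance function, an exceedance quantile function or a force of centrality, and these objects are regressed on covariates; see also Kundu and Linero (2026).

The converted trajectories are again functional data, and the standard way to describe their variation is principal component analysis. For distributions this is done with quantile functions, which corresponds to the Wasserstein geometry (Bigot et al., 2017), or after a logarithmic transformation (Petersen and M\"uller, 2016). The decay of the eigenvalues determines how many components are needed. It also governs convergence rates for methods built on these components, where it is normally an assumption with an unknown exponent (Hall and Horowitz, 2007; Chen, Lin and M\"uller, 2023; Yan and Yao, 2026). This raises the question of what the conversion to exceedances does to the spectrum.

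One might expect smooth trajectories with few components to produce exceedances with few components. We show that this typically fails. Under the conditions of Sections~\ref{sec:setup} and~\ref{sec:main}, the eigenvalues have the orders
\[
k^{-4},\qquad k^{-3},\qquad k^{-2}\log^2k
\]
for the quantile function, the exceedance function and the log force of centrality, respectively. The reason is that a turning point of a trajectory creates a singularity of a fixed type at a random position. We give a necessary and sufficient condition for each order to be attained and, under a condition on pairs of singularities, the exact constant. No Gaussian assumption is needed. All three orders are attained in the two simulation settings of Kundu et al.\ (2025), whose trajectories are analytic and depend on only three or eight random scores.

We know of no earlier results on these three spectra, but several ingredients have precedents. A discontinuity at a variable position is known to slow down linear approximation, as in Meyer's ramp process (Donoho et al., 1998) and in wave problems (Greif and Urban, 2019). Eigenvalue asymptotics for kernels with a prescribed diagonal singularity go back to Widom (1963) and Birman and Solomyak (1970); Pushnitski (2018) treats a banded matrix version. Berman (1969) observed that irregular paths have regular occupation measures, and Cianchi (2000) proved that the second derivative of a rearrangement is a finite measure. The difficulty here is that the covariance kernels of the quantile function and of the log force are not available in a usable form, even for Gaussian trajectories. We therefore prove a spectral result that needs only an almost sure Fourier expansion with a square integrable bound, and establish these for each representation.

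Section~\ref{sec:setup} describes the representations and their singularities. The main results are in Section~\ref{sec:main} and Gaussian models are treated in Section~\ref{sec:gauss}, followed by a discussion in Section~\ref{sec:disc}. All proofs are in the Supplement.

\section{Exceedances and their singularities}\label{sec:setup}

Let $Y$ be a random function on $[0,1]$ and write $|A|$ for the Lebesgue measure of a set $A$. Following Kundu et al.\ (2025), the exceedance function, distribution function, quantile function, density and force of centrality are
\[
S_Y(u)=|\{t:Y(t)\ge u\}|,\quad F_Y=1-S_Y,\quad Q_Y=F_Y^{-1},\quad f_Y=F_Y',\quad h_Y=f_Y/S_Y .
\]

\begin{assumption}\label{a1}
Almost surely $Y\in C^2[0,1]$, $Y'(0)Y'(1)\ne0$, and $Y''(t)\neq0$ whenever $Y'(t)=0$. Moreover, $\E(\|Y\|_\infty+\|Y'\|_\infty+\|Y''\|_\infty)^2<\infty$.
\end{assumption}

The zeros of $Y'$ are then finite in number, and we call them \emph{turning points}. The values of $Y$ at the turning points and at $0$ and $1$ are the \emph{special levels}. Away from these levels, $f_Y(u)=\sum_{t:Y(t)=u}|Y'(t)|^{-1}$ is continuously differentiable. Put
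\[
c_\pm(u)=\sum_{t:\ Y(t)=u,\ Y'(t)=0,\ \pm Y''(t)>0}|Y''(t)|^{-1/2},
\]
so that $c_+$ collects the local minima at level $u$ and $c_-$ the local maxima. Then
\begin{equation}\label{eq:local}
f_Y(u\pm v)=c_\pm(u)\sqrt{2/v}+o(v^{-1/2}),\qquad v\downarrow0 .
\end{equation}
Bounded exceedance densities, as assumed in Theorem~2 of Kundu et al.\ (2025), thus exclude turning points. When there is a turning point, neither $f_Y$ nor $h_Y$ is square integrable. We therefore take the force of centrality on the log scale, and evaluate it at quantiles to obtain a domain common to all trajectories:
\[
H_Y(p)=\log h_Y\{Q_Y(p)\}=-\log Q_Y'(p)-\log(1-p),\qquad 0<p<1 .
\]
Up to sign and a nonrandom shift, this is the log quantile density of Petersen and M\"uller (2016).

We regard $Q_Y$ and $H_Y$ as elements of $L^2[0,1]$, and $S_Y$ as an element of $L^2(\D)$, where $\D$ is a fixed compact interval of positive length. Each representation has finitely many \emph{sites} $x$ with \emph{sizes} $m(x)$, defined as follows. Sites of size zero are discarded.
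\begin{itemize}
\item For $Q_Y$, a special level $u\in(\min Y,\max Y)$ gives the site $F_Y(u)$. Its size is the squared jump of $Q_Y'$, namely $\{1/f_Y(u+)-1/f_Y(u-)\}^2$, with $1/\infty=0$.
\item For $S_Y$, a special level $u$ in the interior of $\D$ is a site of size $2\pi\{c_+(u)^2+c_-(u)^2\}$.
\item For $H_Y$, a special level $u\in(\min Y,\max Y)$ gives the site $F_Y(u)$. Its size is $1$ if exactly one of $c_+(u)$ and $c_-(u)$ is positive, and $0$ otherwise.
\end{itemize}
In each case consider the measure $\E\sum_x m(x)\delta_x$. We denote the densities of the absolutely continuous parts of these three measures by $w_Q$, $w_S$ and $w_H$.

\section{Eigenvalues and eigenfunctions}\label{sec:main}

For a square integrable random function $Z$, let $\lambda_1(Z)\ge\lambda_2(Z)\ge\cdots\ge0$ be the eigenvalues of its covariance operator. We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants for large $k$. Two quantities measure how long a trajectory is nearly flat and how often it becomes so:
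\[
\Xi_Y=\sup_{\epsilon>0}\frac{|\{t:|Y'(t)|\le\epsilon\}|}{\epsilon},\qquad
N_Y=1+\sup_{\epsilon>0}\frac1\epsilon\int_{\{|Y'|\le\epsilon\}}|Y''(t)|\dd t .
\]
Both are almost surely finite under Assumption~\ref{a1}. Some of the results use the following conditions.

\begin{assumption}\label{a2}
$\E(\Xi_YN_Y+N_Y^3)<\infty$.
\end{assumption}

\begin{assumption}\label{a3}
For every Borel set $A\subset\R^2$ of Lebesgue measure zero, almost surely no pair of distinct sites of the representation considered belongs to $A$.
\end{assumption}

\noindent Assumption~\ref{a2} is not needed for quantile functions, and Proposition~\ref{p1} below gives a simple criterion for it. Assumption~\ref{a3} rules out that one site is a function of another. It is not needed for the orders of the eigenvalues.

\subsection{Exceedance quantile functions}

The Wasserstein distance between exceedance distributions is the $L^2$ distance between their quantile functions. The first result thus describes the spectrum in the geometry used for Fr\'echet regression.

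\begin{theorem}\label{tQ}
Under Assumption~\ref{a1}, $\lambda_k(Q_Y)\asymp k^{-4}$ if $\int w_Q>0$, and $\lambda_k(Q_Y)=o(k^{-4})$ otherwise. If also Assumption~\ref{a3} holds for $Q_Y$, then
\[
\lim_{k\to\infty}k^4\lambda_k(Q_Y)=\Big\{\frac1\pi\int_0^1w_Q(p)^{1/4}\dd p\Big\}^4 .
\]
\end{theorem}

Global extremes do not give sites, so $w_Q=0$ for monotone trajectories. A secondary peak with an absolutely continuous rank gives $\int w_Q>0$, provided that no trough has exactly the same height. It suffices that such a peak occurs with positive probability.

\subsection{Exceedance functions and force of centrality}

Inverting $F_Y$ turns a square root singularity into a kink. The spectrum of the exceedance function itself accordingly decays more slowly.

\begin{theorem}\label{tS}
Under Assumptions~\ref{a1} and~\ref{a2}, $\lambda_k(S_Y)\asymp k^{-3}$ if $\int w_S>0$, and $\lambda_k(S_Y)=o(k^{-3})$ otherwise. If also Assumption~\ref{a3} holds for $S_Y$, then
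\[
\lim_{k\to\infty}k^3\lambda_k(S_Y)=\Big\{\frac1\pi\int_\D w_S(u)^{1/3}\dd u\Big\}^3 .
\]
\end{theorem}

For the force of centrality, slopes and curvatures drop out of the constant, which depends only on the intensity of the sites.

\begin{theorem}\label{tH}
Under Assumptions~\ref{a1} and~\ref{a2}, $\E\int H_Y^2<\infty$. Further, $\lambda_k(H_Y)\asymp k^{-2}\log^2k$ if $\int w_H>0$, and $\lambda_k(H_Y)=o(k^{-2}\log^2k)$ otherwise. If also Assumption~\ref{a3} holds for $H_Y$, then
\[
\lim_{k\to\infty}\frac{k^2}{\log^2k}\,\lambda_k(H_Y)=\Big\{\frac1\pi\int_0^1w_H(p)^{1/2}\dd p\Big\}^2 .
\]
\end{theorem}

When the three weights are nonzero, the variance left unexplained by $K$ components has order $K^{-3}$ for $Q_Y$, $K^{-2}$ for $S_Y$ and $K^{-1}\log^2K$ for $H_Y$. Since principal components minimize mean squared error, no fixed basis does better. The weights also determine where the eigenfunctions are located on average.

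\begin{theorem}\label{tE}
Let $(Z,w,a)$ be $(Q_Y,w_Q,4)$, $(S_Y,w_S,3)$ or $(H_Y,w_H,2)$. Suppose that all assumptions of the corresponding theorem hold, including Assumption~\ref{a3}, and that $\int w>0$. If $\psi_k$ are orthonormal eigenfunctions for $\lambda_k(Z)$, then for every subinterval $I$ of the domain,
\[
\lim_{K\to\infty}\frac1K\sum_{k=1}^K\int_I\psi_k^2=\frac{\int_Iw^{1/a}}{\int w^{1/a}} .
\]
\end{theorem}

For smooth trajectories, the first two assumptions can be checked one time point at a time.

\begin{prop}\label{p1}
Let $Y$ have $C^\infty$ paths, and let every $\|Y^{(l)}\|_\infty$, $l\ge0$, have finite moments of all orders. Suppose that $Y'(0)Y'(1)\neq0$ almost surely and that
\begin{equation}\label{eq:neg}
\int_0^1\E\big[\{|Y'(t)|+Y''(t)^2\}^{-q}\big]\dd t<\infty\quad\text{for some }q>1 .
\end{equation}
Then Assumptions~\ref{a1} and~\ref{a2} hold. If $(Y'(t),Y''(t))$ has a density bounded uniformly in $t$, the last two conditions hold, with any $q\in(1,3/2)$.
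\end{prop}

\section{Gaussian illustrations}\label{sec:gauss}

We begin with Gaussian processes whose law has full support in $C^2[0,1]$. Examples are sums of a smooth mean and a smooth stationary process with a nonzero spectral density, such as the process with squared exponential covariance.

\begin{theorem}\label{tG}
Let $Y$ be Gaussian with $C^\infty$ paths and full support in $C^2[0,1]$. Then Assumptions~\ref{a1}--\ref{a3} hold for all three representations, and the limits in Theorems~\ref{tQ}--\ref{tH} are positive. With $p_t$ the density of $(Y(t),Y'(t))$,
\[
w_S(u)=2\pi\int_0^1p_t(u,0)\dd t .
\]
\end{theorem}

If this process is also centered and stationary, with $\operatorname{Var}Y(t)=\sigma^2$ and $\operatorname{Var}Y'(t)=\sigma_1^2$, then
\[
\lim_{k\to\infty}k^3\lambda_k(S_Y)=\frac1{\pi^3\sigma\sigma_1}\Big(\int_\D e^{-u^2/(6\sigma^2)}\dd u\Big)^3 .
\]
The covariance function enters only through $\sigma$ and $\sigma_1$. For stationary processes the order can be found without any condition on the support.

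\begin{theorem}\label{tStat}
Let $Y$ be the restriction to $[0,1]$ of a stationary Gaussian process with $C^2$ paths. If
\[
Y(t)=\zeta_0+\zeta_1\cos(2\pi mt)+\zeta_2\sin(2\pi mt)
\]
for an integer $m\ge0$ and random $\zeta_0,\zeta_1,\zeta_2$, then $\lambda_3(Q_Y)=0$. In every other case $\lambda_k(Q_Y)\asymp k^{-4}$. If the paths are $C^\infty$ and not constant, then $\lambda_k(S_Y)\asymp k^{-3}$.
\end{theorem}

In this class, therefore, the only polynomial rate possible for the quantile function is $k^{-4}$, and an infinite sequence of exponentially decaying eigenvalues is impossible. The next result covers simulation Settings I and II of Kundu et al.\ (2025).

\begin{corollary}\label{cSim}
Let $\mathcal H$ be a finite-dimensional space of trigonometric polynomials that contains $\sin2\pi t$, $\cos2\pi t$ and $\sin4\pi t$. For a constant $m_0$, let $V-m_0$ be a nondegenerate Gaussian vector in $\mathcal H$ with arbitrary mean. If $Y=\log(1+e^V)$ and $\D\subset(0,\infty)$, then
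\[
\lambda_k(Q_Y)\asymp k^{-4},\qquad\lambda_k(S_Y)\asymp k^{-3},\qquad\lambda_k(H_Y)\asymp k^{-2}\log^2k .
\]
\end{corollary}

For comparison, Berman's (1969) Fourier calculation shows that rough trajectories give faster decay.

\begin{prop}\label{pRough}
Let $Y$ be Gaussian with continuous paths and $\operatorname{Var}\{Y(s)-Y(t)\}\ge c|s-t|^{2\alpha}$, where $c>0$ and $0<\alpha<1$. Then $\lambda_k(S_Y)=O(k^{-2-1/\alpha})$.
\end{prop}

At high accuracy, exceedance functions of Brownian motion thus need fewer principal components than those of a stationary Gaussian sinusoid.

\section{Discussion}\label{sec:disc}

For smooth trajectories with turning points at variable heights and ranks, the eigenvalue exponent of the exceedances is fixed by the choice of representation. Among the three considered here, quantile functions then give the fastest decay, which supports the use of the Wasserstein geometry. Assumptions of finite rank or exponential decay do not carry over from trajectories to their exceedances.

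The results concern population spectra of fully observed trajectories and give first order asymptotics. They do not provide the lower bounds on eigenvalue spacings that perturbation arguments often require. When Assumption~\ref{a3} fails and the weight is nonzero, we obtain the order but not the constant. For random fields on a $d$-dimensional domain without boundary, stationary phase suggests the order $k^{-d-2}$ for exceedance functions; we have not proved this.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Aza\"{\i}s, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.
\item Berman, S.~M. (1969). Local times and sample function properties of stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 137, 277--299.
\item Bigot, J., Gouet, R., Klein, T. and L\'opez, A. (2017). Geodesic PCA in the Wasserstein space by convex PCA. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 53, 1--26.
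\item Birman, M.~Sh. and Solomyak, M.~Z. (1970). Asymptotic behavior of the spectrum of weakly polar integral operators. \emph{Math. USSR Izv.} 4, 1151--1168.
\item Bogachev, V.~I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\item Chang, H.-W. and McKeague, I.~W. (2022). Empirical likelihood-based inference for functional means with application to wearable device data. \emph{J. R. Stat. Soc. B} 84, 1947--1968.
\item Chen, Y., Lin, Z. and M\"uller, H.-G. (2023). Wasserstein regression. \emph{J. Amer. Statist. Assoc.} 118, 869--882.
\item Cianchi, A. (2000). Second-order derivatives and rearrangements. \emph{Duke Math. J.} 105, 355--385.
\item Davydov, Yu.~A., Lifshits, M.~A. and Smorodina, N.~V. (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.
\item Donoho, D.~L., Vetterli, M., DeVore, R.~A. and Daubechies, I. (1998). Data compression and harmonic analysis. \emph{IEEE Trans. Inform. Theory} 44, 2435--2476.
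\item Geman, D. and Horowitz, J. (1980). Occupation densities. \emph{Ann. Probab.} 8, 1--67.
\item Greif, C. and Urban, K. (2019). Decay of the Kolmogorov $N$-width for wave problems. \emph{Appl. Math. Lett.} 96, 216--222.
\item Grenander, U. and Szeg\H{o}, G. (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.
\item Hall, P. and Horowitz, J.~L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35, 70--91.
\item Kundu, P. and Linero, A.~R. (2026). Conditional distribution estimation for functional responses with random forests. arXiv:2608.08247.
\item Kundu, P., Zhou, H. and M\"uller, H.-G. (2025). Exceedance and force of centrality for functional data. arXiv:2504.02296.
\item Petersen, A. and M\"uller, H.-G. (2016). Functional data analysis for density functions by transformation to a Hilbert space. \emph{Ann. Statist.} 44, 183--218.
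\item Pushnitski, A. (2018). Spectral asymptotics for Toeplitz operators and an application to banded matrices. In \emph{The Diversity and Beauty of Applied Operator Theory}. Birkh\"auser.
\item Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. \emph{Trans. Amer. Math. Soc.} 109, 278--295.
\item Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
\end{list}}

\section*{Supplement}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Throughout, $C$ is a nonrandom constant that may change from line to line. For a function $g$ on $[0,1]$ we write $\hat g(n)=\int_0^1g(x)e^{-2\pi inx}\dd x$.

\section{Functions with singularities at random positions}

Fix $r\ge1$ and $\kappa\in\{0,1\}$, and put $\gamma_n=(2\pi n)^{-r}\log^\kappa(n+2)$ and $\ell_k=k^{-2r}\log^{2\kappa}k$.

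\begin{lemma}\label{lW}
Let $Z=Z^\circ+\beta g$ be a real random element of $L^2[0,1]$, where $g$ is nonrandom and $\E(\|Z^\circ\|_{L^2}^2+\beta^2)<\infty$. Suppose that there are a finite random number of distinct random points $X_j\in[0,1)$, nonzero complex random variables $A_j$, and $B$ with $\E B^2<\infty$, such that almost surely
\begin{equation}\label{eq:hyp}
\lim_{n\to\infty}\Big\{\frac{\hat Z^\circ(n)}{\gamma_n}-\sum_jA_je^{-2\pi inX_j}\Big\}=0,\qquad
\sup_{n\ge1}\frac{|\hat Z^\circ(n)|}{\gamma_n}+\sum_j|A_j|\le B .
\end{equation}
Let $w$ be the density of the absolutely continuous part of $\nu=\E\sum_j|A_j|^2\delta_{X_j}$, and $W=\int w^{1/(2r)}$.
\begin{itemize}
\item[(a)] $\lambda_k(Z)\asymp\ell_k$ if $W>0$, and $\lambda_k(Z)=o(\ell_k)$ if $W=0$.
\item[(b)] If the points $X_j\neq0$ satisfy Assumption~\ref{a3}, then $\lambda_k(Z)/\ell_k\to(W/\pi)^{2r}$.
\item[(c)] If in (b) also $W>0$, then $K^{-1}\sum_{k\le K}\int_I\psi_k^2\to W^{-1}\int_Iw^{1/(2r)}$ for all intervals $I$.
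\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: two tools.} For a compact operator $T$ with singular values $s_k(T)$, let $[T]=\limsup_ks_k(T)/\ell_k$. Call $T$ negligible if $[T]=0$. Ky Fan's inequality $s_{j+k-1}(T+R)\le s_j(T)+s_k(R)$ gives $[T+R]\le4^r([T]+[R])$. It also gives the following principle of Birman and Solomyak:
\begin{equation}\label{eq:BS}
\text{if }[T-T_m]\to0\text{ and }\lim_m\lim_k s_k(T_m)/\ell_k=c,\text{ then }s_k(T)/\ell_k\to c .
\end{equation}
Indeed, up to rounding of indices, $s_k(T)$ lies between $s_{(1+\theta)k}(T_m)-s_{\theta k}(T-T_m)$ and $s_{(1-\theta)k}(T_m)+s_{\theta k}(T-T_m)$. Let $k\to\infty$, then $m\to\infty$, then $\theta\downarrow0$.

We work in the Fourier basis. For sequences $u,v$ let $(u\otimes v)_{nn'}=u_n\bar v_{n'}$ and $\|u\|_{>k}^2=\sum_{|n|>k}|u_n|^2$. If $T=\int u\otimes v\dd M$ for a complex measure $M$ on some parameter space, then
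\begin{equation}\label{eq:tail}
s_{5k+2}(T)\le k^{-1}\int\|u\|_{>k}\|v\|_{>k}\dd|M| .
\end{equation}
To see this, delete the rows and columns with index in $[-k,k]$. This is a perturbation of rank at most $4k+2$, and the integral bounds the trace norm of what remains. Note that $\sum_{n>k}\gamma_n^2\le Ck\ell_k$ for $k\ge2$.

\emph{Step 2: removing the remainder.} For $\sigma\in\{+,-\}$ define the sequences $e_x^\sigma(n)=\gamma_{|n|}e^{-2\pi inx}$ for $\sigma n>0$ and $e_x^\sigma(n)=0$ otherwise. With $A_j^+=A_j$ and $A_j^-=\bar A_j$, put $U=\sum_{\sigma,j}A_j^\sigma e_{X_j}^\sigma$. Since $Z^\circ$ is real, \eqref{eq:hyp} and dominated convergence give
\[
\E\|U\|_{>k}^2=O(k\ell_k),\qquad\E\|\hat Z^\circ-U\|_{>k}^2=o(k\ell_k).
\]
The covariance operator of $Z$ differs from $\E(\hat Z^\circ\otimes\hat Z^\circ)$ by an operator of finite rank. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, it therefore differs by a negligible operator from
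\[
\E(U\otimes U)=\sum_{\sigma,\tau}T^{\sigma\tau}(M^{\sigma\tau}),
\]
where
\[
T^{\sigma\tau}(M)=\int e_x^\sigma\otimes e_y^\tau\dd M(x,y),\qquad
M^{\sigma\tau}=\E\sum_{j,j'}A_j^\sigma\,\overline{A_{j'}^\tau}\,\delta_{(X_j,X_{j'})} .
\]
In total variation norm $\|M^{\sigma\tau}\|\le\E B^2$, and \eqref{eq:tail} yields
\begin{equation}\label{eq:TV}
[T^{\sigma\tau}(M)]\le C\|M\| .
\end{equation}
In particular $\lambda_k(Z)=O(\ell_k)$.

\emph{Step 3: negligible measures.} We claim that $T^{\sigma\tau}(M)$ is negligible in each of these cases:
\begin{itemize}
\item[(i)] $M$ has a density on $[0,1)^2$;
\item[(ii)] $\sigma\ne\tau$, and $M$ is carried by the diagonal and has a density along it;
\item[(iii)] $M$ is carried by $E\times[0,1)$ or $[0,1)\times E$, where $|E|=0$.
\end{itemize}
In cases (i) and (ii), the matrix has finitely many nonzero entries if the density is a trigonometric polynomial. Such densities are dense in $L^1$, so \eqref{eq:TV} and \eqref{eq:BS} apply.

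In case (iii), by taking adjoints and by \eqref{eq:TV}, we may assume that $M$ is carried by $E\times[0,1)$ with $E$ compact. Fix $\eta>0$ and round $x$ down to a multiple $x_*$ of $\eta/k$. As $E$ is a compact null set, its points give $o(k)$ values of $x_*$. So $\int e_{x_*}^\sigma\otimes e_y^\tau\dd M$ has rank $o(k)$. Using $|e^{iz}-1|^2\le4|z|^{1/2}$,
\[
\|e_x^\sigma-e_{x_*}^\sigma\|_{>k}^2\le C\sum_{n>k}\gamma_n^2(n\eta/k)^{1/2}\le C\eta^{1/2}k\ell_k .
\]
By \eqref{eq:tail}, $s_{6k}\{T^{\sigma\tau}(M)\}\le C\eta^{1/4}\|M\|\ell_k$ for large $k$. Letting $\eta\downarrow0$ proves the claim.

If $W=0$, all $X_j$ lie almost surely in a fixed null set, and (iii) gives $\lambda_k(Z)=o(\ell_k)$. Under the hypothesis of (b), the terms with $j\neq j'$ in $M^{\sigma\tau}$ are covered by (i) and (iii). For the terms with $j=j'$, the singular part is covered by (iii), and the absolutely continuous part by (ii) if $\sigma\ne\tau$. What remains is the direct sum of
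\[
T_w=\big(\gamma_n\gamma_{n'}\hat w(n-n')\big)_{n,n'\ge1}
\]
and its complex conjugate.

\emph{Step 4: the Toeplitz term.} We show that $s_k(T_w)/\ell_k\to\{W/(2\pi)\}^{2r}$. Doubling the multiplicities then proves (b). By \eqref{eq:TV}, \eqref{eq:BS} and the $L^1$ continuity of $W$, we may take $w$ to be a positive trigonometric polynomial, say of degree $d$. We use Szeg\H{o}'s theorem (Grenander and Szeg\H{o}, 1958): as $b\to\infty$, the empirical eigenvalue distribution of $P_b=(\hat w(n-n'))_{1\le n,n'\le b}$ converges weakly to the law of $w(x)$ for uniform $x$.

Fix $y,\theta>0$ and an integer $m$ with $\|w\|_\infty<y(2\pi m\theta)^{2r}$. Let $b=\lfloor\theta k\rfloor$, and split the indices into the blocks $(jb,(j+1)b]$, $0\le j<m$, and $(mb,\infty)$. Deleting the entries that connect different blocks is a perturbation of rank at most $2dm$. We count the eigenvalues above $y\ell_k$. The first block has at most $b$ of them, and for large $k$ the last block has none.

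For $1\le j<m$, block $j$ equals $\Gamma P_b\Gamma$ with $\Gamma$ diagonal. The diagonal entries of $\Gamma^2/\ell_k$ lie between $\{2\pi(j+1)\theta\}^{-2r}-o(1)$ and $(2\pi j\theta)^{-2r}+o(1)$. By the min--max principle, the ratios of corresponding eigenvalues of $\Gamma P_b\Gamma/\ell_k$ and $P_b$ obey the same bounds. Put $G(z)=|\{x:w(x)>y(2\pi z)^{2r}\}|$. By Szeg\H{o}'s theorem, the count for block $j$ lies between $bG\{(j+2)\theta\}-o(k)$ and $bG\{(j-1)\theta\}+o(k)$. The function $G$ is nonincreasing, is bounded by $1$, and vanishes from $m\theta$ on. Summing over $j$ and letting $\theta\downarrow0$ gives
\[
\lim_{k\to\infty}\frac{\#\{n:s_n(T_w)>y\ell_k\}}k=\int_0^\infty G(z)\dd z=\frac W{2\pi}\,y^{-1/(2r)} .
\]
The right side crosses $1$ at $y=\{W/(2\pi)\}^{2r}$, as required.

\emph{Step 5: the lower bound in (a).} If $\phi$ is real, smooth and $1$-periodic, then $\phi Z^\circ$ satisfies \eqref{eq:hyp} with amplitudes $A_j\phi(X_j)$, zeros being discarded, and with $C\{B+|\hat Z^\circ(0)|\}$ in place of $B$. This follows by dominated convergence from $\widehat{\phi Z^\circ}(n)=\sum_m\hat\phi(m)\hat Z^\circ(n-m)$, because $\gamma_{\max(|n-m|,1)}/\gamma_n$ tends to $1$ for fixed $m$ and is at most $C(1+|m|)^{r+1}$.

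Let $W>0$. Consider open intervals $I\subset(0,1)$ and compact intervals $I'\subset I$, all with rational endpoints. Let $\Omega$ be the event that $I$ contains exactly one point $X_j$ and that this point lies in $I'$. Every $X_j\neq0$ is isolated in this way by one of countably many pairs $(I,I')$. Hence, for some pair, the measure $\E(\one_\Omega\sum_{X_j\in I}|A_j|^2\delta_{X_j})$ is not singular.

Choose a smooth $\phi$ with $0\le\phi\le1$, supported in $I$ and equal to $1$ on $I'$. Then $\one_\Omega\phi Z^\circ$ satisfies \eqref{eq:hyp} with at most one point, so (b) applies to it with a positive limit. Multiplication by $\one_\Omega\phi$ cannot increase the eigenvalues of the second moment operator. This proves (a).

\emph{Step 6: eigenfunctions.} Let $\phi$ be real, smooth and periodic, and let $\epsilon>0$. If $\Sigma$ is the covariance operator of $Z$, then that of $e^{\epsilon\phi}Z$ has the same nonzero eigenvalues as $\Sigma^{1/2}e^{2\epsilon\phi}\Sigma^{1/2}$. Compressing this operator to the span of $\psi_1,\dots,\psi_K$ gives
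\[
\sum_{k\le K}\log\frac{\lambda_k(e^{\epsilon\phi}Z)}{\lambda_k(Z)}\ \ge\ \log\det\Big(\int e^{2\epsilon\phi}\psi_j\psi_k\Big)_{j,k\le K}\ \ge\ 2\epsilon\int\phi\sum_{k\le K}\psi_k^2 .
\]
The second inequality is Jensen's, applied in an orthonormal basis of the span that diagonalizes the matrix. Let $\omega=w^{1/(2r)}/W$. By (b) and Step~5, the summands on the left tend to $2r\log\int e^{\epsilon\phi/r}\omega$. Divide by $2\epsilon K$, and let $K\to\infty$ and then $\epsilon\downarrow0$. This gives
\[
\limsup_{K\to\infty}K^{-1}\sum_{k\le K}\int\phi\psi_k^2\le\int\phi\,\omega .
\]
Replacing $\phi$ by $-\phi$ yields weak convergence on the circle. The limit has no atoms, so (c) follows.
\end{proof}

\section{Proofs of Theorems \ref{tQ}--\ref{tE}}

For each representation we verify \eqref{eq:hyp}, where the $X_j\ne0$ are its sites and the $|A_j|^2$ their sizes. All four theorems then follow from Lemma~\ref{lW}. We drop the subscript $Y$ and write $\xi=2\pi n$. Letting $\epsilon\downarrow0$ in the definitions of $\Xi$ and $N$ shows that
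\begin{equation}\label{eq:count}
2\sum_{Y'(t)=0}|Y''(t)|^{-1}\le\Xi,\qquad1+2\,\#\{t:Y'(t)=0\}\le N .
\end{equation}
In particular, every level is attained at most $N$ times.

Consider either branch next to a turning point with $|Y''|=c$, at a level at distance $v$ from the turning value. There $|Y'|\sim(2cv)^{1/2}$, and
\[
\frac{\mathrm d}{\mathrm dv}|Y'|^{-1}=-\frac{|Y''|}{|Y'|^3}\sim-c(2cv)^{-3/2}.
\]
On all other branches $|Y'|^{-1}$ and its derivative stay bounded. This proves \eqref{eq:local}, and shows that its remainder has derivative $o(v^{-3/2})$. If $c_\pm(u)=0$, then $f$ and $f'$ are bounded on that side of $u$. We shall also use the bound, obtained by integration by parts for $\xi\ge1/\delta$,
\begin{equation}\label{eq:parts}
\Big|\int_0^\delta R(v)e^{\pm i\xi v}\dd v\Big|\le\int_0^{1/\xi}|R|+\frac1\xi\Big\{|R(1/\xi)|+|R(\delta)|+\int_{1/\xi}^\delta|R'|\Big\}.
\end{equation}

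\paragraph{The quantile function ($r=2$, $\kappa=0$).}
On the range of $Y$ let $q=1/f\le\|Y'\|_\infty$. Then $Q$ is Lipschitz and $Q'=q\circ Q$. We first prove a total variation bound of the kind found by Cianchi (2000):
\begin{equation}\label{eq:BV}
\mathrm{TV}(Q')=\mathrm{TV}(q)\le4\|Y'\|_\infty+2\int_0^1|Y''| .
\end{equation}
Between special levels, $q=(\sum_j1/v_j)^{-1}$, where $v_j(u)$ is the value of $|Y'|$ on the $j$th branch. Thus $q\le v_j$ and $|q'|\le\sum_j|v_j'|$, so these stretches contribute at most $\int|Y''|$. The jumps at $Y(0)$ and $Y(1)$ contribute at most $2\|Y'\|_\infty$.

For $0<y<\|Y'\|_\infty$, let $J(y)$ be the number of turning values in $(\min Y,\max Y)$ at which $q$ jumps by more than $y$ in absolute value. At each of them, one of the one-sided limits of $q$ is $0$ and the other exceeds $y$. Keep at least $J(y)/2$ of these values for which the larger limit is on the same side. Any two kept values are separated by a level with $q>y$, and $|Y'|>y$ at every crossing of that level. Choose a turning point for each kept value and order these points in time. Between consecutive ones, $|Y'|$ rises from $0$ above $y$ and returns to $0$. Hence
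\[
J(y)\le2+\#\{t:|Y'(t)|=y\}.
\]
By the area formula, these jumps sum to $\int J(y)\dd y\le2\|Y'\|_\infty+\int|Y''|$, proving \eqref{eq:BV}.

Take $Z^\circ(p)=Q(p)-\{Q(1)-Q(0)\}p$, which is continuous on the circle. Its second distributional derivative consists of an integrable function, atoms at the sites equal to the jumps of $Q'$, and an atom $Q'(0+)-Q'(1-)$ at $0$. The $n$th Fourier coefficient of this measure is $-\xi^2\hat Z^\circ(n)$. By the Riemann--Lebesgue lemma and \eqref{eq:BV}, condition \eqref{eq:hyp} holds with $-A_j$ the masses of the atoms and $B=C(\|Y'\|_\infty+\|Y''\|_\infty)$.

\paragraph{The exceedance function ($r=3/2$, $\kappa=0$).}
If $\D=[a,a+L]$, both $\lambda_k(S_Y)$ and $(\int w_S^{1/3})^3$ are $L$ times their values for $(Y-a)/L$ on $[0,1]$. So let $\D=[0,1]$. For $Z^\circ(u)=S(u)-\{S(1)-S(0)\}u$ we have $\hat Z^\circ(n)=i\hat f(n)/\xi$. Now
\[
\int_0^\delta v^{-1/2}e^{\mp i\xi v}\dd v=(\pi/\xi)^{1/2}e^{\mp i\pi/4}+O(1/\xi).
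\]
By \eqref{eq:parts} the remainder in \eqref{eq:local} contributes $o(\xi^{-1/2})$ to $\hat f(n)$, and intervals away from the special levels contribute $O(1/\xi)$. This gives the expansion in \eqref{eq:hyp}, with amplitude
\[
A=i\sqrt{2\pi}\,\{c_+(u)e^{-i\pi/4}+c_-(u)e^{i\pi/4}\},\qquad|A|^2=2\pi\{c_+(u)^2+c_-(u)^2\},
\]
at a site $u$. Any one-sided terms from $u=0$ and $u=1$ are merged into a point $X_j=0$. By \eqref{eq:count} and the Cauchy--Schwarz inequality, $\sum_j|A_j|\le C(\Xi N)^{1/2}$.

For the uniform bound, let $\Phi(u)=\int_0^ue^{-i\xi v}\one_{[0,1]}(v)\dd v$. Then $|\Phi|\le2/\xi$ and $\hat f(n)=\int_0^1\Phi'\{Y(t)\}\dd t$. With $g(y)=y/\max(y^2,\epsilon^2)$,
\[
\hat f(n)=\int_0^1\Phi'(Y)\{1-Y'g(Y')\}+\int_0^1(\Phi\circ Y)'\,g(Y') .
\]
The first term is at most $\Xi\epsilon$ in modulus. Also
\[
\int_0^1|\{g(Y')\}'|\le\int_0^1\frac{|Y''|}{\max(Y'^2,\epsilon^2)}=\int_\epsilon^\infty\frac2{z^3}\int_{\{|Y'|\le z\}}|Y''|\dd t\dd z\le\frac{2(N-1)}\epsilon .
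\]
As $|g|\le1/\epsilon$, integration by parts bounds the second term by $4N/(\xi\epsilon)$. Optimizing over $\epsilon$ gives $|\hat f(n)|\le4(\Xi N/\xi)^{1/2}$. So \eqref{eq:hyp} holds with $B=C(\Xi N)^{1/2}$.

\paragraph{The force of centrality ($r=1$, $\kappa=1$).}
It suffices to treat $Z^\circ=\log(f\circ Q)$, which differs from $H$ by a nonrandom element of $L^2$. Suppose that $c=c_\pm(u)>0$, and put $z=|F(u\pm v)-F(u)|$. Then
\[
z\sim2c\sqrt{2v},\qquad f\sim\frac{4c^2}z,\qquad\frac{\mathrm dZ^\circ}{\mathrm dz}=\frac1{f^2}\frac{\mathrm df}{\mathrm dv}\sim-\frac1z .
\]
So $Z^\circ=\log(1/z)+R(z)$ with $R=O(1)$ and $R'=o(1/z)$. By \eqref{eq:parts}, $R$ contributes $o(\xi^{-1}\log\xi)$ to $\hat Z^\circ(n)$, while
\[
\int_0^\delta\log(1/z)e^{\mp i\xi z}\dd z=\mp i\,\xi^{-1}\log\xi+O(1/\xi).
\]
On the remaining intervals $Z^\circ$ and its derivative are bounded. The expansion in \eqref{eq:hyp} follows, with amplitude $-i(\one\{c_+(u)>0\}-\one\{c_-(u)>0\})$ at $F(u)\in(0,1)$. Terms from the ends are again merged at $0$, and $\sum_j|A_j|\le N$.

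For the uniform bound, consider a nonspecial level with $f>s$. The branches with $|Y'|>2N/s$ contribute at most $s/2$ to $f$, so the others contribute at least $f/2$. Hence
\[
|\{p:f(Q(p))>s\}|=\int_{\{f>s\}}f\le2\,|\{t:|Y'(t)|\le2N/s\}|\le4N\Xi/s .
\]
Let $\theta=n\Xi$ and $Z_\theta=\min(Z^\circ,\log\theta)$. Integrating against $\mathrm ds/s$ over $s>\theta$ gives $\int|Z^\circ-Z_\theta|\le4N/n$.

Both $\Xi$ and $f\circ Q$ are at least $1/\|Y'\|_\infty$. So $Z_\theta$ takes values in an interval of length $L=\log(\theta\|Y'\|_\infty)\ge0$. On the circle it has at most $N+2$ jumps, each of size at most $L$. Where $f<\theta$, all branches have $v_j>1/\theta$, and $|(\log f)'|\le\sum_j|v_j'|/v_j$. The remaining variation of $Z_\theta$ is therefore at most
\[
\int_{\{|Y'|>1/\theta\}}\frac{|Y''|}{|Y'|}\le N+\int_{1/\theta}^{\|Y'\|_\infty}\frac Nz\dd z=N(1+L).
\]
Thus $|\hat Z^\circ(n)|\le CN(1+L)/n$, and \eqref{eq:hyp} holds with $B=CN\{1+\log(\Xi\|Y'\|_\infty)\}$. Since $N^3$, $\Xi$ and $\|Y'\|_\infty$ are integrable, H\"older's inequality gives $\E B^2<\infty$. Finally, the case $n=1$ shows that $-\log\|Y'\|_\infty\le\int Z^\circ\le\log\Xi+4N$. Parseval's identity now gives $\E\|Z^\circ\|_{L^2}^2<\infty$. \qed

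\section{Proof of Proposition \ref{p1}}

Fix $l\ge2$, and put
\[
M=1+\max_{j\le l+1}\|Y^{(j)}\|_\infty,\qquad D=\max(|Y'|,Y''^2),\qquad\Lambda=1+\int_0^1D^{-1}.
\]
By \eqref{eq:neg} and Jensen's inequality, $\E\Lambda^q<\infty$. Suppose that $D(t_0)\le x^2$ with $0<x\le1$. On an interval of length $x/M$ containing $t_0$ we have $|Y''|\le2x$ and $|Y'|\le3x^2$, so $\Lambda\ge1/(4Mx)$. Consequently $D>\eta^2$ everywhere, where $\eta=1/(5M\Lambda)$. This gives Assumption~\ref{a1}.

Let $I(\epsilon)=\int_{\{|Y'|\le\epsilon\}}|Y''|$. Divide $[0,1]$ into $n=\lceil(M/\epsilon)^{1/l}\rceil$ equal intervals. On each, a Taylor polynomial $P$ of $Y'$ of degree $l-1$ satisfies $|Y'-P|\le\epsilon$ and $|Y''-P'|\le n\epsilon$. Each interval thus contributes at most $\int_{\{|P|\le2\epsilon\}}|P'|+\epsilon\le5l\epsilon$ to $I(\epsilon)$. Hence
\[
I(\epsilon)/\epsilon\le C(M/\eta^2)^{1/l}\qquad\text{for }\epsilon\ge\eta^2 .
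\]
On $\{|Y'|\le\eta^2\}$ we have $|Y''|>\eta$, so $Y'$ is strictly monotone on each component of this set. A component containing neither $0$ nor $1$ contributes $2\eta^2$ to $I(\eta^2)$. There are therefore at most $2+I(\eta^2)/(2\eta^2)$ components, and for $\epsilon\le\eta^2$ each contributes at most $2\epsilon$ to $I(\epsilon)$. It follows that $N\le C(M\Lambda)^{3/l}$.

The part of $\{|Y'|\le\epsilon\}$ where $Y''^2\le\epsilon$ has measure at most $\epsilon\Lambda$. On the rest, $Y''^2=D>\eta^2$, so its measure is at most $I(\epsilon)/\eta$. Thus $\Xi\le6NM\Lambda$, and
\[
\Xi N+N^3\le C(M\Lambda)^{1+9/l}.
\]
By H\"older's inequality this is integrable once $1+9/l<q$. Finally, a uniformly bounded density gives $\mathbb P\{Y'(t)=0\}=0$ and $\mathbb P\{D(t)\le x\}\le Cx^{3/2}$, which implies \eqref{eq:neg} for $q<3/2$. \qed

\section{Proofs for Section \ref{sec:gauss}}

We use the following standard facts. A Gaussian element of a separable Banach space has a norm with moments of all orders, including exponential moments, and its support is the mean plus the closure of its Cameron--Martin space $\mathcal H$ (Bogachev, 1998). Bulinskaya's lemma states that a process with $C^1$ paths on $[0,1]$ and uniformly bounded one-dimensional densities almost surely has no zero in common with its derivative (Aza\"{\i}s and Wschebor, 2009). The next lemma is a simple case of the stratification method of Davydov, Lifshits and Smorodina (1998).

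\begin{lemma}\label{lD}
Let $Y$ be Gaussian in $C^2[0,1]$, and let $\Theta$ be a $C^1$ map from an open set $O\subset C^2[0,1]$ to $\R^d$ whose derivative maps $\mathcal H$ onto $\R^d$ at every point. Then $\mathbb P\{Y\in O,\Theta(Y)\in A\}=0$ for every Borel null set $A$.
\end{lemma}

\begin{proof}
Cover $O$ by countably many open sets, on each of which the Jacobian along fixed orthonormal $g_1,\dots,g_d\in\mathcal H$ is invertible. Write $Y=Y^\perp+\sum\zeta_jg_j$, with $\zeta$ standard normal and independent of $Y^\perp$. Given $Y^\perp$, the map $\zeta\mapsto\Theta(Y)$ is a local diffeomorphism on the relevant set, so the preimage of $A$ there is null.
\end{proof}

Let $\tau$ be an interior nondegenerate turning point of $y\in C^2[0,1]$, or an endpoint with $y'(\tau)\ne0$. By the implicit function theorem, $\tau$ and $U=y(\tau)$ extend to $C^1$ functions of $y$ nearby. Call $\tau$ \emph{simple} if every other solution of $y(t)=U$ is interior and has $y'(t)\neq0$. This is an open condition. In this case those solutions are also $C^1$ functions of $y$, and together with $0$ and $1$ they bound the intervals that make up $\{y\le U\}$, apart from an isolated point. The derivatives of $U$ and of its rank $P=|\{y\le U\}|$ in the direction $g$ are therefore
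\begin{equation}\label{eq:der}
\partial_gU=g(\tau),\qquad\partial_gP=\sum_{t\ne\tau:\ y(t)=U}\frac{g(\tau)-g(t)}{|y'(t)|}.
\end{equation}
If $\min y<U<\max y$, the sum is nonempty. In that case a simple $\tau$ gives a site of $Q$, and a simple turning point also gives a site of $H$.

We also need a form of Rice's formula. Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $(Y(t),Y'(t))$ be nondegenerate Gaussian for every $t$. For continuous $\phi$ with compact support,
\[
\sum_{Y'(t)=0}\frac{\phi\{Y(t)\}}{|Y''(t)|}=\lim_{\epsilon\downarrow0}\frac1{2\epsilon}\int_{\{|Y'|\le\epsilon\}}\phi\{Y(t)\}\dd t,
\]
and the terms on the right are dominated by $\|\phi\|_\infty\Xi$. The expectation is thus $\iint\phi(u)p_t(u,0)\dd u\dd t$. Since $c_+(u)^2+c_-(u)^2$ is at least the sum of $1/|Y''|$ over the turning points at level $u$, we get
\begin{equation}\label{eq:rice}
w_S(u)\ge2\pi\int_0^1p_t(u,0)\dd t>0
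\end{equation}
almost everywhere on $\D$. The first inequality is an equality if the turning values are almost surely distinct.

\begin{proof}[Proof of Theorem~\ref{tG}]
Full support means that $\mathcal H$ is dense, so linearly independent continuous functionals remain independent on $\mathcal H$. In particular $(Y(t),Y'(t),Y''(t))$ is nondegenerate for all $t$. By continuity and compactness, Proposition~\ref{p1} applies.

Cover the curves that satisfy the path conditions of Assumption~\ref{a1} by countably many open sets on which the turning points can be labelled. The difference of the values at two turning points or endpoints has derivative $g(\tau_1)-g(\tau_2)$, a nonzero functional. By Lemma~\ref{lD} these values are almost surely distinct, so all these points are simple. For two different sites, the functionals in \eqref{eq:der} are nonzero and supported on disjoint finite sets, hence independent. Lemma~\ref{lD} with $d=2$ gives Assumption~\ref{a3} for each representation. With $d=1$ it shows that the three measures $\E\sum m(x)\delta_x$ are absolutely continuous.

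By full support, there is with positive probability a local maximum below the global maximum. So $w_Q$ and $w_H$ are nonzero. The statements about $w_S$ follow from \eqref{eq:rice}.
\end{proof}

For the examples preceding Theorem~\ref{tG}, let $L$ be a continuous functional on $C^2[0,1]$ with $\operatorname{Var}L(Y)=0$. The entire function $\omega\mapsto L(e^{i\omega\,\cdot})$ vanishes almost everywhere where the spectral density is positive, and hence identically. So $L$ vanishes on polynomials and $L=0$, which gives full support.

\begin{proof}[Proof of Theorem~\ref{tStat}]
In the exceptional case, $Q_Y$ is constant in $p$ if $m=0$, and $Q_Y(p)=\zeta_0-(\zeta_1^2+\zeta_2^2)^{1/2}\cos\pi p$ if $m\ge1$. So $\lambda_3(Q_Y)=0$.

Otherwise we may take $Y$ centered, with covariance function $\rho$ and $\rho''(0)<0$. Bulinskaya's lemma, applied to $Y'$, gives Assumption~\ref{a1}. By Theorem~\ref{tQ} and Lemma~\ref{lD}, it suffices to find an open set of positive probability on which the rank $P$ of some simple $\tau$ lies in $(0,1)$ and has a nonzero derivative along $\mathcal H$. The set $\{t:\rho(t)=\rho(0)\}$ is the group of periods of $\rho$, and it is discrete. There are two cases.

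\emph{Case 1: $\rho(1)<\rho(0)$.} Consider $y=\rho(\cdot-\delta)\in\mathcal H$ for small $\delta>0$. On $[-1,1]$, values close to $\rho(0)$ are taken only near periods, and there $\rho'$ vanishes only at the periods themselves. So $y'\neq0$ at all solutions of $y(t)=y(0)$. Also $y(1)<y(0)<y(\delta)$. Thus $\tau=0$ is simple, with rank in $(0,1)$. For $g=\rho$, all terms of $\partial_gP$ in \eqref{eq:der} are nonnegative, and the term at $t=2\delta$ is positive. A small neighbourhood of $y$ is the required set.

\emph{Case 2: $\rho(1)=\rho(0)$.} The least period is $1/m$ for an integer $m\ge1$. Replacing $Y(t)$ by $Y(t/m)$ leaves $Q_Y$ unchanged, so assume $m=1$. Then $\rho(t)=\sum_{n\ge0}b_n\cos2\pi nt$ with $b_n\ge0$. As the exceptional case is excluded, $b_n>0$ for some $n\ge2$, and so $\sin2\pi nt\in\mathcal H$.

All curves in a small neighbourhood $O$ of this function have $n$ local maxima with values near $1$, local minima with values near $-1$, and end values near $0$. For $0<\tau<1$, the function $g_\tau=\rho(\cdot-\tau)\in\mathcal H$ has its unique maximum on $[0,1]$ at $\tau$. Hence $g_{\tau_1}(\tau_1)-g_{\tau_1}(\tau_2)\ne0$ for distinct turning points, and by Lemma~\ref{lD} the $n$ maxima have almost surely distinct values on $\{Y\in O\}$. On the open subset of $O$ where they do, the lowest maximum $\tau$ is simple with rank in $(0,1)$, and $\partial_{g_\tau}P>0$ by \eqref{eq:der}. This subset is the required set.

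For the last assertion, each of $(Y(t),Y'(t))$ and $(Y'(t),Y''(t))$ has independent components with positive variances. Proposition~\ref{p1}, \eqref{eq:rice} and Theorem~\ref{tS} apply.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cSim}]
Since $\mathcal H$ contains $\sin2\pi t$ and $\cos2\pi t$, the vector $(V'(t),V''(t))$ is nondegenerate for every $t$. So $V$ satisfies \eqref{eq:neg} for all $q\in(1,3/2)$. All derivatives of $\Psi(v)=\log(1+e^v)$ are bounded, and $1/\Psi'(v)=1+e^{-v}$. From
\[
V'=Y'/\Psi'(V),\qquad V''=\{Y''-\Psi''(V)V'^2\}/\Psi'(V),
\]
we get $|V'|+V''^2\le R\,(|Y'|+Y''^2)$ for a random variable $R$ with moments of all orders. By H\"older's inequality, Proposition~\ref{p1} applies to $Y$.

Apply the argument of Case~2 to $V$ near $m_0+\sin4\pi t$, with $g_\tau(t)=\cos2\pi(t-\tau)$. The map $\Psi$ preserves turning points, simplicity and ranks, so $w_Q$ and $w_H$ are nonzero. Next choose $c\ne0$ such that $\Psi(m_0+c)$ is interior to $\D$. Near $m_0+c\sin2\pi t$, the turning value close to $m_0+c$ has derivative $g_\tau(\tau)=1$ in the direction $g_\tau$. So $w_S$ is nonzero by Lemma~\ref{lD}. Theorems~\ref{tQ}--\ref{tH} give the three orders.
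\end{proof}

\begin{proof}[Proof of Proposition~\ref{pRough}]
We have
\[
\E\Big|\int_0^1e^{-i\xi Y(t)}\dd t\Big|^2\le\int_0^1\!\!\int_0^1e^{-c\xi^2|s-t|^{2\alpha}/2}\dd s\dd t\le C|\xi|^{-1/\alpha}.
\]
Let $S_0$ be the standard normal survival function. Then $\int_\R|S_Y-S_0|\le\|Y\|_\infty+1$, and the derivative of $S_0-S_Y$ is the occupation measure minus the normal law. So the Fourier transform of $S_Y-S_0$ has root mean square at most $C(1+|\xi|)^{-1-1/(2\alpha)}$.

Let $\phi$ be smooth, compactly supported and equal to $1$ on $\D$. By Minkowski's inequality, the same bound holds for $\phi\,(S_Y-S_0)$. Applying \eqref{eq:tail} on an interval containing the support of $\phi$ shows that this function has eigenvalues $O(k^{-2-1/\alpha})$. Restriction to $\D$ does not increase them.
\end{proof}

\end{document}
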